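# Peel-and-Branch: Sharp Tree-Size Laws for ℓ₀-Regularized Least-Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what "safe peeling" can contribute to a Branch-and-Bound (BnB) algorithm for $\ell_0$-regularized least-squares, when the $m\times n$ dictionary is Gaussian and the solution is $k$-sparse and well separated. There is a sharp, explicit threshold $\kappa_\star\asymp\sqrt m$. With a loose Big-M constraint, standard BnB is asymptotically no better than exhaustive search. Peeling solves the problem at the root when $k<\kappa_\star$, but saves only $\kappa_\star$ levels of enumeration when $k>\kappa_\star$. We then show that branching on the intervals that peeling fails to remove reduces the number of levels from $k-\kappa_\star$ to $\lfloor k^2/\kappa_\star^2\rfloor$. This exponent is optimal among all coordinate branching rules, even with unlimited peeling.

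## I. Introduction

We study the cost of solving to proven optimality the problem
$$p^\star=\min_{x\in\mathbb R^n}\ P(x)\triangleq\tfrac12\|y-Ax\|_2^2+\lambda\|x\|_0, \tag{1}$$
where $y\in\mathbb R^m$, $A\in\mathbb R^{m\times n}$ and $\lambda>0$.

Most exact solvers add a "Big-M" constraint $\|x\|_\infty\le M$ and run a BnB algorithm that decides which entries of $x$ are zero [2]–[5]. Their relaxations deteriorate as $M$ grows, yet a small $M$ may cut off the solution.¹ Guyard, Monnoyer, Elvira and Herzet [1] proposed *safe peeling*, which shrinks the box at each node, and observed significant speed-ups in simulations. Their work leaves open whether peeling changes the complexity of BnB, and whether it can undo a poor choice of $M$.

In this paper, we answer both questions for Gaussian dictionaries with $n/m\to\rho>1$. We also introduce a procedure, *peel-and-branch*, in which an interval that cannot be peeled becomes a child node. Suppose that $M$ is loose and that the solution is well separated, with $k\sim c\,\kappa_\star$ non-zero entries and $c^2\notin\mathbb N$. Up to a factor $1+o(1)$ in the exponent, the smallest BnB trees then have the following sizes.

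| Method | $c<1$ | $c>1$ |
|---|---|---|
| Standard branching | $n^{k/2}$ | $n^{k/2}$ |
| Standard branching, unlimited peeling | $1$ | $n^{(k-\kappa_\star)/2}$ |
| Any coordinate branching, unlimited peeling | $1$ | $n^{\lfloor c^2\rfloor}$ |

Peel-and-branch attains the last row. It is thus polynomial on instances where every standard branching rule needs $n^{\Omega(\sqrt n)}$ nodes, with or without peeling. We also locate the threshold when $M$ is a fixed multiple of the largest entry of the solution, as in the experiments of [1].

Bound tightening and spatial branching are classical in global optimization [7], and the value of aggressive tightening for Big-M models was observed empirically in [8]. Counting arguments for BnB trees have a long history, see [9], [10]. The scale $\sqrt m$ is known to limit linear-programming certificates of the null space property [11], which can be strengthened by enumeration [12]. The restricted isometry property can be certified in time $n^{\tilde O(k^2/m)}$ [13], and there is low-degree evidence that this is optimal [14]. The works [11]–[14] certify properties of $A$ and do not analyze BnB for (1). To our knowledge, no previous work proves a superpolynomial gain from peeling or spatial branching for (1), or gives exact exponents for these trees. Our lower bounds use no complexity assumption.

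Sec. III defines the trees under study. Sec. IV presents peel-and-branch with a deterministic guarantee, and Sec. V states the sharp laws. All proofs are in the appendices.

¹ *An interior solution does not validate $M$, contrary to the rule used in [1, Sec. V-B]. For $A=\begin{pmatrix}1&1\\0&0.1\end{pmatrix}$, $y=(0,1)$, $\lambda=1/8$ and $M=1$, the constrained minimizer is $0$, whereas $P(-10,10)<P(0)$.*

## II. Notations

The restriction of $x$ to an index set $I$ is $x_I$, and $I^c$ is the complement of $I$. We write $\|A\|$ for the spectral norm and $[x]_+=\max(x,0)$. The function $\eta(\cdot)$ is $0$ when its argument is true and $+\infty$ otherwise. We set $\binom{N}{\le t}=\sum_{i\le t}\binom Ni$. Given a product set $\mathcal X=\prod_i\mathcal X_i$, replacing its $j$-th factor by $E$ gives $\mathcal X[j\leftarrow E]$. Finally, $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ and $b/a$ are bounded.

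## III. Principles of BnB Methods with Peeling

### A. Relaxing

Assume that $[-M,M]^n$ contains a minimizer of (1). A *node* is any product $\mathcal X=\prod_i\mathcal X_i\subseteq[-M,M]^n$. For $E\subseteq\mathbb R$, let $g_E$ be the largest closed convex function below $x\mapsto\|x\|_0+\eta(x\in E)$. The lower bound at node $\mathcal X$ is
$$R(\mathcal X)\triangleq\min_x\ \tfrac12\|y-Ax\|_2^2+\lambda\sum_i g_{\mathcal X_i}(x_i), \tag{2}$$
with $R(\emptyset)=+\infty$. On the nodes considered in [1], this is the usual Big-M relaxation.

Shrinking $\mathcal X$ can only increase $R(\mathcal X)$. We also use the following immediate facts:

- $g_E$ is non-negative, and is infinite outside the closed convex hull of $E$;
- $g_E\ge1$ if $0\notin E$, and $g_E(x)\ge|x|/u$ if $E\subseteq[-u,u]$;
- $g_E(x)\le x/\alpha$ if $E$ contains $0$ and $\alpha\ne0$, and $x$ lies between them.

### B. Peeling, pruning and branching

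A *tree* is a finite binary tree with root $[-M,M]^n$. At each node, one may first apply any number of *peeling steps*. A step deletes from some $\mathcal X_j$ any set of values $\alpha$ such that
$$R(\mathcal X[j\leftarrow\{\alpha\}])\ge p^\star. \tag{3}$$
The resulting node is then either a leaf, which requires $R(\mathcal X)\ge p^\star$, or it is split by partitioning one $\mathcal X_j$ into two sets. The branching is *standard* if these sets are $\{0\}$ and $\mathcal X_j\setminus\{0\}$.

Rule (3) covers the test of [1, Prop. 1] for every choice of dual vector, as well as node screening [6]. We denote the smallest possible number of leaves by

- $T_{\rm std}$ for standard branching without peeling;
- $T_{\rm peel}$ for standard branching with peeling;
- $T_{\rm all}$ for arbitrary branching with peeling.

Thus $T_{\rm all}\le T_{\rm peel}\le T_{\rm std}$. Every incumbent value is at least $p^\star$, so lower bounds on these quantities apply to all variable selection rules, exploration orders and primal heuristics.

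## IV. Peel-and-Branch

### A. Working hypotheses

We assume that $A$ satisfies the robust null space property
$$\|h_I\|_2\le\beta\|Ah\|_2+\|h_{I^c}\|_1/\kappa\qquad\forall h\in\mathbb R^n,\ \forall |I|\le s. \tag{4}$$
For instance, a restricted isometry constant $\delta_{2s}\le1/2$ implies (4) with $\kappa=\sqrt s$ and an absolute constant $\beta$ [15, Th. 6.13].

The procedure is given an incumbent $\hat x\ne0$ in $[-M,M]^n$, and its task is to prove that $\hat x$ is optimal. Let $S$ be the support of $\hat x$, $k=|S|$, $r=y-A\hat x$ and $\bar p=P(\hat x)$. We say that $\hat x$ has *margin* $\Lambda$ if
$$(A^{\rm T}r)_S=0,\qquad\min_{i\in S}|\hat x_i|\ge\Lambda\sqrt\lambda,\qquad\|A^{\rm T}r\|_\infty\le\sqrt\lambda/\Lambda. \tag{5}$$
We also set $K=\bar p/\lambda$ and $\Gamma=K-\|\hat x\|_1/M$.

### B. Procedure

To *try* a set $E\subseteq\mathcal X_j$, we test whether $R(\mathcal X[j\leftarrow E])>\bar p$.

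- If the test passes, $E$ is peeled from $\mathcal X_j$.
- Otherwise, we create the children $\mathcal X[j\leftarrow E]$ and $\mathcal X[j\leftarrow\mathcal X_j\setminus E]$, and say that the first one *keeps* $E$. Both children continue with the next trial.

When $E$ is an end of the current interval, this is the test of [1] with an optimal dual vector. It costs one convex problem.

Fix $\theta\in(0,1)$ and an integer $d\ge0$. Let $u_\ell=\theta^\ell M$ and $u_*=\Lambda\sqrt\lambda/2$, and let $L$ be the first index with $u_L\le u_*$. Note that $L\ge1$, since $M\ge2u_*$. The procedure has three stages.

1. Apply standard branching to the indices $j\notin S$ in increasing order, until $d$ of them are declared non-zero or none is left. This stage is skipped when $d=0$.
2. For $\ell=1,\dots,L$, for each $j\notin S$, and for $E=(u_\ell,u_{\ell-1}]$ and then $E=[-u_{\ell-1},-u_\ell)$, try $E$ provided that $\{0\}\cup E\subseteq\mathcal X_j$.
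3. For each $j\in S$, try $E=\{0\}$.

### C. Size of the tree

**Theorem 1.** *Assume (4) and (5), with $2K\le s$, $K<\kappa^2$ and $\Lambda\ge2\beta$. Let $t\ge0$ be an integer such that*
$$\Big(1-\frac{\sqrt k}{\kappa}\Big)\,\theta\sqrt{t+1}\ >\ \frac{[\Gamma-d]_+}{\kappa}+\frac{6\beta\sqrt K}{\Lambda}. \tag{6}$$
*Then every final node satisfies $R(\mathcal X)\ge\bar p$, and the number of final nodes is at most*
$$\binom n{\le d}\binom{2nL}{\le t}.$$
*If $t=0$, all the tests pass, so that only standard branching is used.*

A proof is given in App. A. Since $M$ can be arbitrarily large, the hypotheses imply that $\hat x$ solves (1). With $d=0$, one may take $t=O(K^2/\kappa^2+K/\Lambda^2)$ when $\theta$ and $\beta$ are fixed and $k\le\kappa^2/2$. This exponent does not depend on $M$, which only enters through the logarithmic factor $L$.

The next result shows that a term of order $k/\Lambda^2$ is unavoidable when the non-zero entries of the solution have magnitude of order $\Lambda\sqrt\lambda$ and $\|A\|$ is bounded.

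**Proposition 1.** *Let $x^\star$ be a minimizer of (1) with $k\ge1$ non-zero entries, and let $M\ge2\|x^\star\|_\infty$. Then $T_{\rm all}\ge\binom{\lfloor k/4\rfloor}{t}$ for every integer $0\le t<\lambda k/(8\|A\|^2\|x^\star\|_\infty^2)$.*

## V. Sharp Results for Gaussian Dictionaries

### A. Setup

For each $m$, let $A$ have independent $\mathcal N(0,1/m)$ entries, with $n/m\to\rho\in(1,\infty)$. With $\xi$ a standard normal variable, define
$$\kappa_\star\triangleq\sqrt m\ \max_{\tau>0}\frac{\sqrt{\big[1-\rho\,\mathbb E[|\xi|-\tau]_+^2\big]_+}}{\tau}. \tag{7}$$
For the ratio $\rho=1.5$ used in [1], one finds $\kappa_\star\approx1.24\sqrt m$.

The data $(y,\lambda,M)$ may depend on $A$ in any way. Let $x^\star\ne0$ be a minimizer of (1), and set
$$k=\|x^\star\|_0,\qquad\gamma=\frac M{\|x^\star\|_\infty},\qquad G=k-\frac{\|x^\star\|_1}M,\qquad c_m=\frac G{\kappa_\star}.$$
Thus $\lambda G$ is the amount by which the root relaxation underestimates $P(x^\star)$, and $(1-1/\gamma)k\le G\le k$. We make two hypotheses.

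- **(H1)** For some fixed $a>0$, we have $k\le m^{1-a}$ and $\gamma\ge1+a$. Moreover $c_m\to c\in(0,\infty]$, with $c^2\notin\mathbb N$.
- **(H2)** The vector $x^\star$ has a margin $\Lambda$ with $\Lambda^2k/m\to\infty$, and $\log(M/\sqrt\lambda)\le m^{o(1)}$.

Hypothesis (H2) describes a high signal-to-noise regime. For example, let $y=Ax^\dagger+e$, with $x^\dagger$ deterministic and $k$-sparse, and $e$ an independent white Gaussian noise of variance $\varsigma^2$. Suppose that
$$\tfrac mk\,\varsigma^2\log n\ \ll\ \lambda\ \ll\ \tfrac km\min_{i:\,x_i^\dagger\ne0}|x^\dagger_i|^2 .$$
For the least-squares fit on the true support, the entrywise error and $\|A^{\rm T}r\|_\infty$ are $O(\varsigma\sqrt{\log n})$ with high probability. This fit therefore has the required margin, and it solves (1) by Theorem 1.

### B. Main result

We measure each tree size by its exponent $\mathsf e$, defined by $T=(n/k)^{\mathsf e}$. Enumerating all supports of size $k$ corresponds to $\mathsf e\sim k$.

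**Theorem 2.** *Almost surely, the following statements hold for every sequence of data satisfying (H1) and (H2).*

*(a) If $c<1$, then $T_{\rm peel}=T_{\rm all}=1$ for all large $m$.*

*(b) If $c>1$, then*
$$(1-o(1))\lfloor c_m^2\rfloor\ \le\ \mathsf e_{\rm all}\ \le\ (2+o(1))\lfloor c_m^2\rfloor .$$
*If moreover $\gamma\to\infty$, however slowly, then $\mathsf e_{\rm all}\sim2\lfloor c_m^2\rfloor$.*

*(c) If $\gamma$ is constant, then $\mathsf e_{\rm std}\ge(1-o(1))\gamma^2c_m^2$. If also $c>1$, then $\mathsf e_{\rm peel}\ge(1-o(1))\gamma^2(c_m^2-1)$.*

*(d) If $\gamma^2k/m\to\infty$, then $\mathsf e_{\rm std}\sim k$. If also $c>1$, then $\mathsf e_{\rm peel}\sim k-\kappa_\star$.*

*All the lower bounds hold without (H2).*

A proof is given in App. A. When $c$ is finite, $n/k=n^{1/2+o(1)}$, and we obtain the table of Sec. I, where "loose" refers to the condition in (d).

Items (a) and (b) show that peeling closes the root exactly when $G$ is below $\kappa_\star$, to first order. In particular, if $k\le(1-\varepsilon)\kappa_\star$, a poor choice of $M$ only costs a logarithmic number of peeling rounds.

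Above the threshold, items (c) and (d) show that peeling alone cannot repair a poor choice of $M$. The exponent of standard branching grows at least like $\gamma^2$, while that of peel-and-branch stays bounded in $\gamma$. For example, $\gamma=5$ and $c=1.4$ give $T_{\rm peel}\ge n^{12-o(1)}$ and $T_{\rm all}\le n^{1+o(1)}$.

## VI. Conclusion

We have shown that peeling removes the effect of the Big-M constant on the tree size up to a sharp threshold, and no further. Beyond that threshold, turning failed peeling tests into branches gives the optimal exponent as soon as $\gamma\to\infty$.

Our upper bounds require a margin and an optimal incumbent, and they optimize the dual vector in each test, which the implementation of [1] does not. For bounded $\gamma$, a factor two remains in Theorem 2(b). Our lower bounds do not cover non-separable relaxations or reformulations based on optimality conditions, such as [16].

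## Appendix A. Proof of the Main Results

### A. Proof of Theorem 1

Let $\mathcal Y$ be either a set $\mathcal X[j\leftarrow E]$ under test or a final node, and suppose that $R(\mathcal Y)\le\bar p$. Let $x$ attain the minimum in (2), and define
$$h=x-\hat x,\quad J=\{j\notin S:0\notin\mathcal Y_j\},\quad F=(S\cup J)^c,\quad H=\|h_{S\cup J}\|_2,\quad f=\|h_F\|_1 .$$
Set $u=u_{\ell-1}$ during round $\ell$ of Stage 2, and $u=u_*$ afterwards. In both cases $u_*\le u\le M$, and $\mathcal Y_j\subseteq[-u,u]$ for $j\in F$. Hence $R(\mathcal Y)\le\lambda K$ gives
$$|J|+f/u+\|x_S\|_1/M\le K,\qquad\|Ah\|_2\le\|r\|_2+\|y-Ax\|_2\le2\sqrt{2\lambda K}. \tag{8}$$
In particular $|S\cup J|\le2K\le s$, so (4) yields
$$H\le\beta\|Ah\|_2+f/\kappa. \tag{9}$$

*Number of final nodes.* If Stage 1 declared fewer than $d$ entries non-zero, it set all the other entries outside $S$ to zero, and $f=0$. Otherwise $|J|\ge d$, and (8) gives $f/u\le\Gamma-d+\|h_S\|_1/M$. In both cases,
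$$f\le u[\Gamma-d]_++\sqrt k\,H .$$
Insert this in (9), and use (8) together with $\sqrt\lambda\le2u/\Lambda$:
$$\Big(1-\frac{\sqrt k}\kappa\Big)H\le u\Big(\frac{[\Gamma-d]_+}\kappa+\frac{4\sqrt2\,\beta\sqrt K}\Lambda\Big).$$
By (6), it follows that $H<\theta u\sqrt{t+1}$.

On the other hand, each set kept on the path to $\mathcal Y$ forces $|h_j|\ge\theta u$ on its coordinate. For a set kept in Stage 2, this holds because the $u_\ell$ decrease and $u_L>\theta u_*$. For a set kept in Stage 3, it holds because $|h_j|=|\hat x_j|\ge2u_*$. The coordinates involved are distinct, since a coordinate is never tried again once a set has been kept on it.

Consequently, once a path has kept $t$ sets, all its later tests pass. A final node is determined by the entries declared non-zero in Stage 1 and by the sets it has kept. There are at most $2(n-k)L+k\le2nL$ candidate sets, which gives the announced count.

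*Final nodes are pruned.* Let $\mathcal Y$ be final with $R(\mathcal Y)\le\bar p$, so that $u=u_*$. Let $S_0=\{i\in S:\mathcal Y_i=\{0\}\}$. After Stage 3, $0\notin\mathcal Y_i$ for all $i\in S\setminus S_0$. Put $\omega=\sqrt\lambda/\Lambda$, so that $\lambda/u_*=2\omega$. Using (5),
$$\begin{aligned}R(\mathcal Y)-\bar p&\ge\tfrac12\|Ah\|_2^2-r^{\rm T}Ah+\lambda(|J|-|S_0|)+2\omega f\\&\ge\tfrac12\|Ah\|_2^2+\omega f-\sum_{j\in J}(\omega|h_j|-\lambda)-\lambda|S_0| .\end{aligned}$$
We have $\omega|h_j|-\lambda\le h_j^2/(4\Lambda^2)$ for every $j$, and $\lambda\le h_i^2/\Lambda^2$ for $i\in S_0$. Therefore
$$R(\mathcal Y)-\bar p\ge\tfrac12\|Ah\|_2^2+\omega f-H^2/\Lambda^2 .$$
Finally, (8) gives $f\le Ku_*\le\kappa^2u_*$. By (9) and $\Lambda\ge2\beta$,
$$H^2\le2\beta^2\|Ah\|_2^2+2u_*f\le\Lambda^2\big(\tfrac12\|Ah\|_2^2+\omega f\big).$$
Hence $R(\mathcal Y)\ge\bar p$. ∎

### B. A counting lemma

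Our lower bounds follow finitely many values per coordinate and show that peeling cannot delete them.

For each $i$, choose a finite set $V_i\subseteq[-M,M]$, a *default* $v_i\in V_i$, and some *alternatives* in $V_i\setminus\{v_i\}$. We require that every allowed branching which splits $V_i$ separates the default from an alternative. For arbitrary branching, we take all of $V_i\setminus\{v_i\}$ as alternatives. For standard branching, one alternative is enough, provided that exactly one of the default and the alternative is zero.

A *state* is a product $\mathcal W$ in which each coordinate is either *open*, meaning $\mathcal W_i=V_i$, or *fixed* to its default or to one alternative. A *probe* of $\mathcal W$ is a set $\mathcal W[j\leftarrow\{\alpha\}]$ with $\alpha\in\mathcal W_j$; in it, $j$ also counts as fixed. For a state or a probe, the vector $x^{\mathcal W}$ takes the fixed values on fixed coordinates and the defaults elsewhere.

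Partition the coordinates into classes, and give class $q$ an integer *budget* $(N_q,t_q)$ with $0\le t_q\le N_q$. A state is *admissible* if each class $q$ has fewer than $N_q$ fixed coordinates, of which fewer than $t_q$ are fixed to an alternative.

**Lemma 1.** *Assume that $R<p^\star$ on every probe of every admissible state. Then every tree has at least $\min_q\binom{N_q}{t_q}$ leaves. For trees without peeling, it suffices that $R<p^\star$ on every admissible state.*

*Proof.* For a state $\mathcal W$, let $a_q$ be $N_q$ minus the number of fixed coordinates in class $q$, and let $b_q$ be $t_q$ minus the number of those fixed to an alternative. We show by induction from the leaves that, if $0\le b_q\le a_q$ for all $q$, the subtree of any node $\mathcal X\supseteq\mathcal W$ has at least $\min_q\binom{a_q}{b_q}$ leaves.

This is trivial if some $b_q$ equals $0$ or $a_q$. Otherwise $\mathcal W$ is admissible. If peeling is allowed, then for $\alpha\in\mathcal W_j$ we have
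$$R(\mathcal X[j\leftarrow\{\alpha\}])\le R(\mathcal W[j\leftarrow\{\alpha\}])<p^\star,$$
so every peeling step preserves $\mathcal X\supseteq\mathcal W$. Since $R(\mathcal X)\le R(\mathcal W)<p^\star$, the node must be split, say on coordinate $j$.

If one child contains $\mathcal W$, the induction hypothesis applies. Otherwise $j$ is open. One child then contains $\mathcal W$ with $j$ fixed to its default, and the other contains $\mathcal W$ with $j$ fixed to an alternative. In the class of $j$, these two states have parameters $(a_q-1,b_q)$ and $(a_q-1,b_q-1)$. We conclude by Pascal's rule and the inequality $\min(x+x',z)\le\min(x,z)+\min(x',z)$. ∎

### C. Proof of Proposition 1

We may assume that $t\le\lfloor k/4\rfloor$. Let $S$ be the support of $x^\star$ and $\mu=\|x^\star\|_\infty$. Take defaults $x^\star$, with $V_i=\{0,x_i^\star,2\mu\,{\rm sign}(x_i^\star)\}$ on $S$ and $V_i=\{0\}$ elsewhere. Use one class, with budget $(\lfloor k/4\rfloor,t)$.

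Let $\mathcal W$ be a probe of an admissible state. Then $\sum_ig_{\mathcal W_i}(x^{\mathcal W}_i)\le k/4+k/2$. The vector $h=x^{\mathcal W}-x^\star$ is supported on $S$ and satisfies $\|h\|_2^2\le4t\mu^2$. By optimality of $x^\star$, the residual $y-Ax^\star$ is orthogonal to $Ah$. Hence
$$R(\mathcal W)-p^\star\le2t\|A\|^2\mu^2-\lambda k/4<0,$$
and Lemma 1 applies. ∎

### D. Proof of Theorem 2

Let $s=\lfloor m/\log m\rfloor$. By the Borel–Cantelli lemma, almost surely, the conclusions of Lemmas 2–4 in App. B hold for every $\varepsilon>0$ and all large $m$. We fix a small $\varepsilon$, let $m\to\infty$, and finally let $\varepsilon\to0$.

By (H1), $G\asymp k$, $c_m^2\asymp k^2/m=o(k)$ and $\log(n/k)\asymp\log n$. The inequalities $(N/t)^t\le\binom Nt\le\binom N{\le t}\le(eN/t)^t$ then show that, for $t\ge1$, both binomial quantities have exponent
$$\begin{cases}\sim t&\text{if }t\asymp c_m^2\text{ and }N\asymp k,\\ \sim2t&\text{if }t\asymp c_m^2\text{ and }N=n^{1+o(1)},\\ \sim t&\text{if }t\asymp k\text{ and }N=n^{1+o(1)}.\end{cases} \tag{10}$$
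When $c$ is finite, $c^2\notin\mathbb N$ ensures that multiplying $c_m$ by $1+O(\varepsilon)$ does not change $\lfloor c_m^2\rfloor$.

**Upper bounds.** We apply Theorem 1 with $\hat x=x^\star$ and $\theta=1-\varepsilon$. By Lemma 2, (4) holds with $\kappa=(1-\varepsilon)\kappa_\star$ and a constant $\beta$. By Lemma 3, $\|r\|_2=O(\sqrt m\,\|A^{\rm T}r\|_\infty)$, and hence
$$K-k=\|r\|_2^2/(2\lambda)=O(m/\Lambda^2)=o(k).$$
It follows that $\Gamma\sim G$ and $\sqrt K/\Lambda=o(c_m)$. The hypotheses of Theorem 1 hold for large $m$, and $L=m^{o(1)}$. Condition (6) takes the form
$$(1-\varepsilon)^2\sqrt{t+1}>[G-d]_+/\kappa_\star+o(c_m).$$
It is satisfied by the following choices:

- $d=t=0$ if $c<1$, which proves (a);
- $d=0$ and $t=\lfloor(1-\varepsilon)^{-6}c_m^2\rfloor$, which proves the upper bound in (b) by (10);
- $t=0$ and $d=\lceil G-(1-\varepsilon)^3\kappa_\star\rceil$ if $1<c<\infty$, which proves the upper bound on $\mathsf e_{\rm peel}$ in (d) for finite $c$.

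Next, apply standard branching until $\lceil K\rceil$ entries are declared non-zero or all the entries are decided. In both cases $R\ge p^\star$, so $T_{\rm std}\le\binom n{\le\lceil K\rceil}$. This gives $\mathsf e_{\rm peel}\le\mathsf e_{\rm std}\le(1+o(1))k$. It completes the upper bounds in (d), because $k-\kappa_\star\sim k$ when $c=\infty$.

**A bound on the relaxation.** Let $S$ be the support of $x^\star$ and $\mu=M/\gamma$. In all the constructions below, for $i\notin S$, we take $V_i=\{-M,0,\mu,M\}$ with default $0$. The alternative for standard branching is $\mu$.

Let $\mathcal W$ be an admissible state or one of its probes. Let $Z$ be the union of $S$ and the fixed coordinates, and let $h=x^{\mathcal W}-x^\star$, which is supported on $Z$. Our budgets will ensure that $|Z|\le s$ and $\|h\|_2=O(M\sqrt k)$. Lemma 4 then provides $z$ supported on $Z^c$, with $A(h+z)=0$ and $\|z\|_\infty\le M$ for large $m$. The point $x^{\mathcal W}+z$ has the same residual as $x^\star$. Evaluating (2) at this point gives
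$$\frac{R(\mathcal W)-p^\star}\lambda\le\Sigma-k+(1+\varepsilon)\kappa_\star\frac{\|h\|_2}M,\qquad\Sigma\triangleq\sum_{i\in Z}g_{\mathcal W_i}(x_i^{\mathcal W}). \tag{11}$$
It remains to choose budgets for which the right-hand side is negative.

**Lower bounds in (b) and (c).** For $i\in S$, take $V_i=\{0,x_i^\star,M\,{\rm sign}(x_i^\star)\}$ with default $x_i^\star$. The alternative for standard branching is $0$. Use one class with $N=\lfloor\varepsilon G\rfloor$, and put $b=(1-3\varepsilon)c_m$.

We have $\Sigma\le N+\|x^\star\|_1/M$, so $\Sigma-k\le-(1-\varepsilon)G$. Since $(1+\varepsilon)(1-3\varepsilon)<1-\varepsilon$, the right-hand side of (11) is negative whenever $\|h\|_2\le bM$. This holds with the following budgets.

| Trees | Bound on $\lVert h\rVert_2^2/M^2$ | Budget $t$ |
|---|---|---|
| Arbitrary branching, peeling | $t$ | $\lfloor b^2\rfloor$ |
| Standard branching, no peeling | $(t-1)/\gamma^2$ | $\lceil\gamma^2b^2\rceil$ |
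| Standard branching, peeling | $1+(t-1)/\gamma^2$ | $\lceil\gamma^2(b^2-1)\rceil$ |

Indeed, an admissible state has at most $t-1$ alternatives. Each one deviates from $x^\star$ by at most $M$ in the first row and by at most $\mu$ in the other two. A probe adds at most one deviation, of size at most $M$. Lemma 1 and (10) now give (c) and the first lower bound in (b).

**Sharp lower bound in (b).** Suppose that $\gamma\to\infty$. For $i\in S$, replace $M$ by $M/\sqrt\gamma$ in the definition of $V_i$. Let $t=\lfloor b^2\rfloor$. Use two classes: $S$ with budget $(\lfloor\varepsilon G\rfloor,3t)$, and $S^c$ with budget $(\lfloor s/2\rfloor,t)$.

Coordinates fixed to zero do not contribute to $\Sigma$. For every probe of an admissible state, we thus have
$$\Sigma\le\varepsilon G+t+k/\sqrt\gamma=(\varepsilon+o(1))G,\qquad\|h\|_2^2\le(1+3/\gamma)\,b^2M^2 .$$
Since $k\ge G$, the right-hand side of (11) is again negative for large $m$. By (10), the two binomial coefficients in Lemma 1 have exponents $\sim3t$ and $\sim2t$. Hence $\mathsf e_{\rm all}\ge(2-o(1))t$.

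**Lower bounds in (d).** Take $V_i=\{-M,0,\mu,M\}$ for all $i$, with default $0$ and alternative $\mu$. Use one class, with budget $(\lfloor s/2\rfloor,t)$ and $t\le k$. Then $\Sigma\le t$. We have $\|h\|_2\le2\sqrt k\,\mu$ for an admissible state, and $\|h\|_2\le M+2\sqrt k\,\mu$ for its probes.

The hypothesis of (d) means that $\kappa_\star\sqrt k/\gamma=o(k)$. The right-hand side of (11) is therefore at most $-\varepsilon k+o(k)$ if we take

- $t=\lfloor(1-\varepsilon)k\rfloor$ without peeling;
- $t=\lfloor(1-\varepsilon)k-(1+\varepsilon)\kappa_\star\rfloor$ with peeling.

When $c>1$, we have $k-\kappa_\star\asymp k$. Lemma 1 and (10) conclude the proof. ∎

## Appendix B. Technical Lemmas

In this appendix, $A$ is as in Sec. V and $s=\lfloor m/\log m\rfloor$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-bm}$, for some $b>0$ and all large $m$. We use two standard facts. First, $\|A\|\le2+\sqrt\rho$ w.o.p. Second, an average of $\asymp m$ i.i.d. sub-exponential variables is w.o.p. within any fixed distance of its mean.

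We also use Gordon's comparison theorem, in the form given in [17, Th. 3]. Let $B$ be a standard Gaussian matrix, let $g_1,g_2$ be independent standard Gaussian vectors, let $U,V$ be compact sets and let $\Psi$ be continuous. For every $\alpha\in\mathbb R$,
$$\mathbb P\Big(\min_{u\in U}\max_{v\in V}u^{\rm T}Bv+\Psi(u)<\alpha\Big)\le2\,\mathbb P\Big(\min_{u\in U}\max_{v\in V}\|v\|_2\,g_1^{\rm T}u+\|u\|_2\,g_2^{\rm T}v+\Psi(u)\le\alpha\Big). \tag{12}$$
We call the min-max on the right the *auxiliary value*.

Lemma 2 follows the soft-thresholding method of [18]. Lemma 3 is a form of Kashin's theorem [19]. Lemma 4 is a version of the quotient property [20]. The point needed here is that Lemmas 2 and 4 hold with the same constant $\kappa_\star$.

Let $\tau$ attain the maximum in (7). Such a value exists, because the ratio is continuous, vanishes near $0$ and tends to $0$ at infinity. Put
$$\varphi=\mathbb E[|\xi|-\tau]_+^2,\qquad\chi=\mathbb E[|\xi|-\tau]_+,\qquad\sigma=\sqrt{1-\rho\varphi}>0 .$$
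Since $d\varphi/d\tau=-2\chi$, definition (7) and its first-order optimality condition read
$$\kappa_\star=\sigma\sqrt m/\tau,\qquad\rho\tau\chi=\sigma^2. \tag{13}$$
Below, $g\in\mathbb R^n$ and $g'\in\mathbb R^m$ are independent standard Gaussian vectors, and $\mathrm{soft}_\tau(g)$ has entries ${\rm sign}(g_i)[|g_i|-\tau]_+$.

**Lemma 2.** *For $\varepsilon\in(0,1)$, property (4) holds w.o.p. with $\kappa=(1-\varepsilon)\kappa_\star$ and $\beta=1/((1-\varepsilon)\sigma)$.*

*Proof.* Define
$$\Psi(h)=\min_{|I|\le s}\big\{\tau\|h_{I^c}\|_1-(1-\varepsilon)\sigma\sqrt m\,\|h_I\|_2\big\}.$$
We must show that $\sqrt m\|Ah\|_2+\Psi(h)\ge0$ on the unit sphere. Apply (12) with $B=\sqrt mA^{\rm T}$ and two unit spheres. The auxiliary value is $\min_{\|h\|_2=1}\|g'\|_2+g^{\rm T}h+\Psi(h)$. For a unit vector $h$ and any $I$,
$$|g^{\rm T}h|\le\|g_I\|_2+\tau\|h_{I^c}\|_1+\|\mathrm{soft}_\tau(g)\|_2\|h_{I^c}\|_2 .$$
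By the Cauchy–Schwarz inequality, the auxiliary value is therefore at least
$$\|g'\|_2-\sqrt{\|\mathrm{soft}_\tau(g)\|_2^2+(1-\varepsilon)^2\sigma^2m}-\max_{|I|\le s}\|g_I\|_2 .$$
After division by $\sqrt m$, the first two terms together concentrate around $1-\sqrt{\rho\varphi+(1-\varepsilon)^2\sigma^2}>0$.

For every $D>0$, the maximum is at most $D\sqrt s+\|\mathrm{soft}_D(g)\|_2$. For a large constant $D$, this is w.o.p. an arbitrarily small multiple of $\sqrt m$. The auxiliary value is thus positive w.o.p. ∎

**Lemma 3.** *There is $C_0$, depending only on $\rho$, such that the following holds w.o.p. for all $|Z|\le s$. For every $w\in\mathbb R^m$,*
$$\|(A^{\rm T}w)_{Z^c}\|_1\ge\sqrt m\,\|w\|_2/C_0 .$$
*Consequently, every $v\in\mathbb R^m$ equals $Az$ for some $z$ with $z_Z=0$ and $\|z\|_\infty\le C_0\|v\|_2/\sqrt m$.*

*Proof.* Choose $D$ such that $\rho\,\mathbb E[\xi^2\mathbb 1_{|\xi|\le D}]>1$. Apply (12) with $B=\sqrt mA$, $U$ the unit sphere and $V=[-D,D]^n$. The min-max on the left equals $D\sqrt m\min_{\|w\|_2=1}\|A^{\rm T}w\|_1$.

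Choosing $z_i=g_i\mathbb 1_{|g_i|\le D}$ shows that the auxiliary value is at least $\|z\|_2(\|z\|_2-\|g'\|_2)$. This exceeds a positive multiple of $m$ w.o.p. The first claim follows, since $\|(A^{\rm T}w)_Z\|_1\le\sqrt s\,\|A\|\,\|w\|_2$ and $s=o(m)$.

The first claim says that the convex compact set $\{Az:z_Z=0,\ \|z\|_\infty\le C_0/\sqrt m\}$ has support function at least $\|w\|_2$. This set therefore contains the unit ball. ∎

**Lemma 4.** *For $\varepsilon>0$, there is $C$ such that the following holds w.o.p. For every $|Z|\le s$ and every $h$ supported on $Z$, there is $z$ supported on $Z^c$ with*
$$A(h+z)=0,\qquad\|z\|_1\le(1+\varepsilon)\kappa_\star\|h\|_2,\qquad\|z\|_\infty\le C\|h\|_2/\sqrt m .$$

*Proof.* We may assume that $|Z|=s$ and $\|h\|_2=1$. First fix $Z$ and $h$, together with constants $\delta\in(0,1)$ and $D>0$. The matrix $B=\sqrt m\,[Ah,\ A_{Z^c}]$ is standard Gaussian. Let
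$$\mathcal K=\big\{z\in\mathbb R^{Z^c}:\ \|z\|_1\le(1+\delta)\kappa_\star,\ \|z\|_\infty\le D/(\sigma\sqrt m)\big\}.$$
Apply (12) with $U$ the unit sphere and $V=\{1\}\times\mathcal K$. For any $z\in\mathcal K$, the auxiliary value is at least
$$g_0+g_{Z^c}^{\rm T}z-\sqrt{1+\|z\|_2^2}\,\|g'\|_2,$$
where $g_0$ is a standard normal variable.

Take $z_i=\mathrm{soft}_\tau(g)_i\,\mathbb 1_{|g_i|\le D}/(\sigma\sqrt m)$ for $i\in Z^c$. The quantities $\|z\|_1/\sqrt m$, $\ g_{Z^c}^{\rm T}z/\sqrt m$ and $1+\|z\|_2^2$ concentrate around constants. By (13), as $D\to\infty$, these constants tend respectively to
$$\frac{\rho\chi}\sigma=\frac{\kappa_\star}{\sqrt m},\qquad\frac{\rho(\varphi+\tau\chi)}\sigma=\frac1\sigma,\qquad1+\frac{\rho\varphi}{\sigma^2}=\frac1{\sigma^2}.$$
For a large enough $D=D(\delta)$, it follows that w.o.p. $z\in\mathcal K$ and the auxiliary value exceeds $-\delta\sqrt m$. By (12), w.o.p.,
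$$\min_{\|w\|_2=1}\max_{z\in\mathcal K}w^{\rm T}(Ah+A_{Z^c}z)\ge-\delta .$$
Since $\mathcal K$ is convex and compact, the separation theorem gives some $z\in\mathcal K$ with $\|Ah+A_{Z^c}z\|_2\le\delta$.

The failure probability does not depend on $(Z,h)$. We take a union bound over all $Z$ and over a $\delta$-net of the unit sphere of $\mathbb R^Z$, that is, over at most $\binom ns(3/\delta)^s=e^{o(m)}$ pairs. Then w.o.p. every pair $(Z,h)$ admits some $z\in\mathcal K$ whose residual has norm at most $\delta(1+\|A\|)$.

By Lemma 3, this residual can be cancelled by a vector supported on $Z^c$, with $\ell_\infty$-norm $O(\delta/\sqrt m)$ and hence $\ell_1$-norm $O(\delta\kappa_\star)$. The implied constants depend only on $\rho$. Choosing $\delta$ small enough concludes the proof. ∎
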